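# Network structure and the onset of divergence in Lotka–Volterra systems with reciprocal niche-overlap interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a Lotka–Volterra community with Hopfield-like couplings is sensitive to which species interact, or only to how many do. Each of $N$ species carries $P=\alpha d$ random binary traits. Interactions take place on an arbitrary undirected network with degrees $O(d)$, where $(\log N)^{20}\le d\le N$. Above a critical self-interaction all abundances stay bounded, and below it an open set of initial conditions diverges in finite time. We prove that for large $N$ the critical value is given by a deterministic convex minimisation problem. Among regular networks of degree $d$ it is lowest for isolated fully connected modules and highest for complete bipartite networks. The ratio of these extremes is unbounded as $\alpha\to0$. On regular networks with uniform clustering coefficient $\kappa$ the critical value is $\sqrt{2\alpha}-\kappa/2+O(\alpha^{-1/2})$ for large $\alpha$. For small $\alpha$ it is set by the most negative eigenvalue of the network. Under the same assumptions we also obtain the extreme eigenvalues of the interaction matrix.

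## I. Introduction

Random models of large ecosystems go back to May [1], whose stability criterion involves the interaction network only through the number of links per species. Methods from the theory of disordered systems have since produced phase diagrams for the non-linear Lotka–Volterra equations [2,3].

When couplings are independent and centred, the arrangement of the links matters little. The norm of a symmetric Gaussian interaction matrix, for example, is asymptotically the same on all regular networks of degree $d\gg\log N$ [4]. Network effects have been found with heterogeneous degrees [5] and in block models with general coupling statistics [6]. For uniform competitive couplings, numerical results link clustering to coexistence [7].

Rozas Garcia, Crumpton and Galla [8] studied couplings generated by the overlap of binary traits. They diluted the links at random and located the onset of diverging abundances with dynamic mean field theory. They found that connectance can either stabilise or destabilise the system, and they attributed the unusual spectra of the model to higher-order correlations. Indeed, the product of their couplings around any cycle has a non-zero mean. This suggests a question that does not seem to have been raised. *How does the onset of divergence depend on the architecture of the network, and which architectures are best and worst?*

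We answer this for undirected networks whose degrees are at most a constant multiple of a scale $d\ge(\log N)^{20}$, with a number of traits proportional to $d$. Theorem 1 gives the critical self-interaction on any such network, and Theorem 2 identifies the extremes. The effect is large. At connectance $1/2$ and $\alpha=1/8$ the critical value is $0.125$ for two separate modules, $0.400$ for a random network and $0.880$ for a complete bipartite network. The random case proves the divergence line of Ref. [8] for reciprocal links at any fixed connectance.

The closest precedent in physics is the replica analysis of partially connected Hopfield networks by Canning and Gardner [9], in which loops of the architecture also appear. In statistics our interaction matrix is known as a masked sample covariance matrix. Its norm has been bounded up to logarithmic factors [10,11]. Jurczak [12] found its limiting spectral moments for a band mask and left the extreme eigenvalues open. The sharp inequalities of Refs. [13,14] require Gaussian or small independent summands, whereas each trait here contributes a matrix whose norm is of order one.

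Our formula is modelled on Lehner's formula for free operators [15]. The proof uses a sign symmetry in the spirit of Wendel [16] and Serván *et al.* [17], non-backtracking operators as in Refs. [18,19], and a cavity argument.

Sec. II sets up the model and Sec. III gives the general result. Sec. IV compares networks, Sec. V treats extreme eigenvalues, and Sec. VI states what remains open. The longer estimates are proved in the appendices.

## II. Model definitions

The abundances $x_1,\dots,x_N$ start positive and follow

$$\dot x_i=x_i\Big[1-ux_i+\sum_j a_{ij}x_j\Big],\qquad a_{ij}=-\frac{c_{ij}}{d}\sum_{\mu=1}^P\xi_i^\mu\xi_j^\mu. \tag{1}$$

The traits $\xi_i^\mu=\pm1$ are independent and unbiased. The network $(c_{ij})$ is deterministic, and we assume the following as $N\to\infty$.

- **(A1)** $c_{ij}=c_{ji}\in[-1,1]$ and $c_{ii}=0$. Each row has at most $Ld$ non-zero entries, with $L$ fixed.
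- **(A2)** $(\log N)^{20}\le d\le N$, and $\alpha=P/d$ tends to a positive finite limit, also written $\alpha$.

The network is *unweighted* if $c_{ij}\in\{0,1\}$. Random networks independent of the traits are covered by conditioning. The model of Ref. [8] with symmetry parameter $\Gamma=1$ is the Erdős–Rényi network with $d=cN$.

Let $B=(c_{ij}/d)$, with columns $b_i$, and let $D_\mu=\mathrm{diag}(\xi_1^\mu,\dots,\xi_N^\mu)$. Then

$$a=-\sum_\mu D_\mu BD_\mu,\qquad |B_{ij}|\le\frac1d,\qquad |b_i|^2\le\frac Ld,\qquad \|B\|\le L. \tag{2}$$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\preceq$ for the order of quadratic forms. The principal submatrix of $A$ on a set $S$ is $A_S$. Scalars added to matrices are multiples of the identity. "With high probability" (w.h.p.) means with probability tending to one, uniformly over networks satisfying (A1).

## III. Onset of divergence on a general network

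### A. The critical self-interaction

For a given realisation of the traits, define

$$u^*=\max\{x^Tax:\ x\ge0,\ |x|=1\}. \tag{3}$$

This is the exact onset of divergence at finite $N$, by a classical argument (see Ref. [20]).

**Proposition 1.** *If $u>u^*$, all solutions of Eq. (1) are bounded, and there is a fixed point whose total abundance diverges as $u\downarrow u^*$. If $u<u^*$, every solution starting in the non-empty open cone $\{x>0:\ x^T(a-u)x>0\}$ diverges in finite time.*

*Proof.* Put $M=\sum_ix_i$, $p=x/M$, $f=(a-u)p$ and $Q=p^Tf$. Then

$$\dot M=M+QM^2,\qquad \dot Q=2M\sum_ip_i(f_i-Q)^2\ge0 .$$

If $Q(0)>0$, then $\dot M\ge Q(0)M^2$, so $M$ diverges in finite time.

If $u>u^*$, the maximum of $Q$ on the simplex is some $-\epsilon<0$, so $M$ is bounded. A maximiser $p$ has $f_i=-\epsilon$ on its support, so $p/\epsilon$ is a fixed point. Finally, $\epsilon\to0$ as $u\downarrow u^*$. ∎

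Throughout, "more stable" means a lower value of $u^*$.

### B. Variational formula

Call $Y=\mathrm{diag}(y_1,\dots,y_N)$ *admissible* if $Y+B\succ0$. This forces $y_i>0$. For admissible $Y$ set

$$\Sigma_i(Y)=P\,b_i^T(Y+B)^{-1}b_i=P\max_z\big[2b_i^Tz-z^T(Y+B)z\big]. \tag{4}$$

The second form shows that $\Sigma_i$ is non-negative, convex and non-increasing in each $y_j$. Define

$$\Lambda_\phi(B)=\inf_{Y\ \mathrm{admissible}}\ \max_i\big[\phi\,y_i+\Sigma_i(Y)\big]. \tag{5}$$

The choice $Y=L+1$ gives $\Lambda_\phi\le L+1+\alpha L$ for $\phi\le1$.

**Theorem 1.** *Under (A1) and (A2), for every $\epsilon>0$, w.h.p.*

$$|u^*-\Lambda_{1/2}(B)|\le\epsilon\qquad\text{and}\qquad|\lambda_{\max}(a)-\Lambda_1(B)|\le\epsilon .$$

### C. Reduction to a random half of the pool

The factor $1/2$ comes from an inequality valid at every $N$.

**Lemma 1.** *Let $S$ be a uniformly random subset of the species, independent of the traits, and put $\lambda_{\max}(a_\emptyset)=-\infty$. For all $t$,*

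$$\Pr[\lambda_{\max}(a_S)\ge t]\le\Pr[u^*\ge t]\le2\Pr[\lambda_{\max}(a_S)\ge t]. \tag{6}$$

*Proof.* For a compact semialgebraic set $\mathcal K$, let $\beta(\mathcal K)$ be its finite number of connected components, and let $I(\mathcal K)=\min\{1,\beta(\mathcal K)\}$. A coordinate hyperplane cuts $\mathcal K$ into closed halves $\mathcal K^\pm$ with intersection $\mathcal K^0$, and

$$I(\mathcal K)+I(\mathcal K^0)\le I(\mathcal K^+)+I(\mathcal K^-),\qquad \beta(\mathcal K^+)+\beta(\mathcal K^-)\le\beta(\mathcal K)+\beta(\mathcal K^0).$$

The first inequality is immediate. It is the induction step in Pajor's form of the Sauer–Shelah lemma [21].

For the second, form a graph whose vertices are the components of $\mathcal K^+$ and of $\mathcal K^-$. Each component of $\mathcal K^0$ gives an edge between the two components containing it. This graph has $\beta(\mathcal K)$ components, and in any graph the number of vertices is at most the number of edges plus the number of components.

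Apply both inequalities one coordinate at a time. With $O$ running over the $2^N$ closed orthants, we obtain

$$\sum_SI(\mathcal K\cap\mathbb R^S)\le\sum_OI(\mathcal K\cap O)\le\sum_O\beta(\mathcal K\cap O)\le\sum_S\beta(\mathcal K\cap\mathbb R^S). \tag{7}$$

Now take $\mathcal K=\{x:\ |x|=1,\ x^Tax\ge t\}$. Given a point of $\mathcal K\cap\mathbb R^S$, shrink its component in the negative eigenspace of $a_S-t$ and renormalise. This path stays in $\mathcal K$. It ends on the unit sphere of the non-negative eigenspace, which lies in $\mathcal K$ and has at most two components. Hence $\beta\le2I$ in the last sum of Eq. (7).

Reversing all traits of any set of species preserves the law of $a$. Every orthant therefore meets $\mathcal K$ with the same probability, $\Pr[u^*\ge t]$. Dividing Eq. (7) by $2^N$ and averaging gives Eq. (6). ∎

*Proof of Theorem 1.* Appendices A and B show that w.h.p. $\lambda_{\max}(a)\le\Lambda_1(B)+\epsilon$. They apply uniformly to any fixed principal submatrix. Appendix C shows that w.h.p. $\Lambda_1(B_S)\le\Lambda_{1/2}(B)+\epsilon$. Conditioning on $S$ and using Eq. (6) gives $u^*\le\Lambda_{1/2}(B)+3\epsilon$ w.h.p. Appendix D proves both lower bounds. ∎

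## IV. Phase diagram and effects of network structure

### A. Homogeneous networks

Let $\theta_{\min}\le0$ be the smallest eigenvalue of $B$. Let $\nu_i$ be the spectral measure of $B$ at the vector $\sqrt d\,b_i$, so that

$$\int\theta^k\,\nu_i(d\theta)=d\,(B^{k+2})_{ii}.$$

These moments count closed walks through $i$. On an unweighted $d$-regular network the first moment, $\kappa_i=d(B^3)_{ii}$, is the probability that two independently chosen neighbours of $i$ are linked. We call it the clustering coefficient of $i$.

For scalar $Y=y$ we have $\Sigma_i(y)=\alpha\int\nu_i(d\theta)/(y+\theta)$, and

$$\inf_{y>-\theta_{\min}}\Big[\frac y2+\min_i\Sigma_i(y)\Big]\le\Lambda_{1/2}\le\inf_{y>-\theta_{\min}}\Big[\frac y2+\max_i\Sigma_i(y)\Big]. \tag{8}$$

The upper bound restricts Eq. (5) to scalars. For the lower bound, let $y_i$ be the largest entry of an admissible $Y$. The scalar $y_i$ is then admissible, and $\Sigma_i(Y)\ge\Sigma_i(y_i)$.

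**Corollary 1.** *Assume (A1) and (A2). Suppose that $\theta_{\min}\to\theta_-$, and that each moment of $\nu_i$ converges, uniformly in $i$, to that of a measure $\nu$. Then $u^*$ converges in probability to*

$$u_c=\inf_{y>-\theta_-}\Big[\frac y2+\alpha\int\frac{\nu(d\theta)}{y+\theta}\Big]. \tag{9}$$

*Proof.* By polynomial approximation, $\Sigma_i(y)$ converges uniformly in $i$ and on compact subsets of $(-\theta_-,\infty)$. Eq. (8) then gives $\limsup\Lambda_{1/2}\le u_c$. In the lower bound of Eq. (8) only bounded $y$ matter, and $\Sigma_i(y)\ge\Sigma_i(y+\epsilon)$. Hence $\liminf\Lambda_{1/2}\ge u_c-\epsilon/2$ for every $\epsilon>0$. ∎

Two instances of Eq. (9) will be important:

$$u_{\rm full}(\alpha)=\begin{cases}\alpha,&\alpha\le\frac12,\\ \sqrt{2\alpha}-\frac12,&\alpha\ge\frac12,\end{cases}\qquad u_{\rm bip}(\alpha)=\min_{y>1}\Big[\frac y2+\frac{\alpha y}{y^2-1}\Big]. \tag{10}$$

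*Random dilution.* On the Erdős–Rényi network with $d=cN$, all degrees are $(1+o(1))d$ and $\|B-\mathbf 1\mathbf 1^T/N\|\to0$ in probability. Thus $\theta_-=0$, $\nu=c\delta_1+(1-c)\delta_0$, and

$$u_c=\inf_{y>0}\Big[\frac y2+\frac{\alpha c}{1+y}+\frac{\alpha(1-c)}y\Big]. \tag{11}$$

Put $\chi=-1/y$. Eq. (11) and its stationarity condition then become the fixed-point relations of Ref. [8] at $\Gamma=1$, evaluated where half of the species survive.

*Other architectures.* On a vertex-transitive network, $\nu_i=(d/N)\sum_\theta\theta^2\delta_\theta$, summed over the eigenvalues of $B$. This gives the first and last rows of Table I directly.

For "$k$ guilds", species are the points of $\{1,\dots,m\}^k$, linked if they differ in exactly one coordinate, with $k$ fixed and $m\to\infty$. Here $d=k(m-1)$ and $\theta_{\min}=-k/d$. The eigenvalue $(m-k)/d$ has multiplicity $k(m-1)^{k-1}$ and carries all the weight in the limit.

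For "sparse bipartite" we use the incidence graph of a projective plane. Its eigenvalues $\pm1$ each have weight $d/N\to0$ in $\nu_i$, and all its other eigenvalues tend to zero.

| Network | $\nu$ | $\theta_-$ | $u_c$ | $u_c$ at $\alpha=1/8$ |
|---|---|---|---|---|
| Disjoint complete modules | $\delta_1$ | $0$ | $u_{\rm full}$ | $0.125$ |
| $k$ guilds | $\delta_{1/k}$ | $0$ | $k\alpha$ if $\alpha\le\frac1{2k^2}$, else $\sqrt{2\alpha}-\frac1{2k}$ | $0.250$ for $k=2$ |
| Random | $c\delta_1+(1-c)\delta_0$ | $0$ | Eq. (11) | $0.400$ for $c=\frac12$ |
| Sparse bipartite | $\delta_0$ | $-1$ | $\alpha+\frac12$ if $\alpha\le\frac12$, else $\sqrt{2\alpha}$ | $0.625$ |
| Complete bipartite | $\frac12(\delta_1+\delta_{-1})$ | $-1$ | $u_{\rm bip}$ | $0.880$ |

*Table I. Onset of divergence on five families of networks.*

The infimum in Eq. (9) can lie in three places.

1. It can be an interior minimum. On the random network this is the transition with finite susceptibility $\chi$ in Ref. [8].
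2. It can lie at $y=0$. On the complete network this is the transition with diverging $\chi$, found in Ref. [8] for $u<1/2$. With $k$ guilds the special value $1/2$ becomes $1/(2k)$.
3. It can lie at $y=-\theta_->0$, as on the sparse bipartite network. This does not occur for random dilution.

### B. The most and least stable networks

**Theorem 2.** *The following bounds hold for unweighted networks satisfying (A1), at every $N$, with $\alpha=P/d$.*

*(a) If the mean degree is at least $d$, then $\Lambda_{1/2}\ge u_{\rm full}(\alpha)$.*

*(b) If all degrees are at most $d$, then $\Lambda_{1/2}\le u_{\rm bip}(\alpha)$.*

*(c) If the network is $d$-regular with mean clustering coefficient $\bar\kappa$, then*

$$\Lambda_{1/2}\ge u_{\rm full}(\alpha)+\min\{\alpha,\tfrac12\}\,(1-\bar\kappa).$$

*If also $\alpha\ge1$, then*

$$\sqrt{2\alpha}-\frac{\bar\kappa}2\le\Lambda_{1/2}\le\sqrt{2\alpha}-\frac{\min_i\kappa_i}2+\frac1{\sqrt{2\alpha}} .$$

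*(d) In all cases $0\le\Lambda_{1/2}-|\theta_{\min}|/2\le\sqrt{2\alpha L}$.*

*Under (A2) the same bounds hold w.h.p. for $u^*$, up to any fixed error. Bounds (a) and (b) are attained asymptotically by the first and last rows of Table I.*

*Proof.* Put $\tau=\min\{1,(2\alpha)^{-1/2}\}$. Then $\alpha\tau^2=\min\{\alpha,\frac12\}$ and $\alpha(2\tau-\tau^2)=u_{\rm full}$.

(a) Let $v\ge0$ be a unit Perron vector of $B$, with eigenvalue $\varrho=\|B\|\ge1$. By Eq. (4), for admissible $Y$ and any vectors $z^i$,

$$v_i^2\,\Sigma_i(Y)\ge P\big[2v_ib_i^Tz^i-(z^i)^T(Y+B)z^i\big].$$

Choose $z^i_j=(\tau/\varrho)B_{ij}\sqrt{v_iv_j}$. Since $B_{ij}^2=B_{ij}/d$,

$$|z^j|^2=\sum_i(z^i_j)^2=\frac{\tau^2v_j^2}{\varrho d},\qquad \sum_iv_ib_i^Tz^i=\frac{\tau}{\varrho d}\sum_{i,j}B_{ij}\sqrt{v_iv_j}\,\frac{v_i+v_j}2\ge\frac\tau d .$$

Using $z^TBz\le\varrho|z|^2$ and summing over $i$,

$$\sum_iv_i^2\Big[\frac{y_i}2+\Sigma_i(Y)\Big]\ge\Big(\frac12-\frac{\alpha\tau^2}\varrho\Big)\sum_iv_i^2y_i+\alpha(2\tau-\tau^2)\ge u_{\rm full}.$$

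The maximum in Eq. (5) is at least this weighted average.

(b) The measure $\nu_i$ lives on $[-1,1]$, has mass at most one, and has first moment $\kappa_i\ge0$. For $y>1$ we have $1/(y+\theta)\le(y-\theta)/(y^2-1)$ on this interval. Hence

$$\Sigma_i(y)\le\alpha\,\frac{y-\kappa_i}{y^2-1}, \tag{12}$$

and Eq. (8) gives the claim.

(c) Take $z=\tau b_i$ in Eq. (4) and average over $i$. With $\bar y$ the mean of the $y_i$, the mean of $y_i/2+\Sigma_i(Y)$ is at least

$$\big(\tfrac12-\alpha\tau^2\big)\bar y+\alpha(2\tau-\tau^2\bar\kappa).$$

This gives both lower bounds. For the upper bound take $y=\sqrt{2\alpha}$ in Eq. (12) and use $2\alpha-1\ge\alpha$.

(d) The lower bound follows from Eq. (8). For the upper bound take $y=|\theta_{\min}|+t$, so that $\Sigma_i(y)\le\alpha L/t$, and minimise over $t>0$. ∎

### C. Many traits, few traits and the removal of links

The value $\sqrt{2\alpha}$ is the threshold of the fully connected model with centred symmetric Gaussian couplings of variance $\alpha/N$ [2,3]. By Theorem 2(c), on a regular network with many traits a uniform clustering coefficient $\kappa$ lowers this by $\kappa/2$, up to $O(\alpha^{-1/2})$. Part (c) also shows that regular networks can approach the optimum $u_{\rm full}$ only if $\bar\kappa\to1$.

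With few traits the threshold tends to $|\theta_{\min}|/2$, so small $\alpha$ does not guarantee bounded abundances. Heuristically, the mechanism on a bipartite network resembles Hopfield retrieval. Select the species that have a given trait on one side and those that lack it on the other. That trait then makes a mutualistic contribution to every link among them.

Finally, take a fully connected community with $P/N$ tending to a limit in $(0,\frac12)$, and cut links without rescaling the remaining couplings. Use the normalisation $d=2P$. The complete network has $a\preceq P/d=\frac12$. By Theorem 2(a), every network of mean degree at least $2P$ has $\Lambda_{1/2}\ge\frac12$. Asymptotically, therefore, no removal of links chosen independently of the traits can lower the threshold until the mean degree falls below $2P$.

## V. Extreme eigenvalues of the interaction matrix

Assumption (A1) allows negative weights, so Theorem 1 applies to $-B$ as well. Under (A1) and (A2), in probability,

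$$\lambda_{\max}(a)=\Lambda_1(B)+o(1),\qquad\lambda_{\min}(a)=-\Lambda_1(-B)+o(1). \tag{13}$$

The matrix $-a/\alpha$ is the sample covariance matrix of $P$ independent sign vectors, multiplied entrywise by the mask $(c_{ij})$. For such data and masks, Eq. (13) replaces the bounds of Refs. [10,11] by exact asymptotics.

As a check, the complete network with $\alpha\ge1$ gives $\Lambda_1(\pm B)\to2\sqrt\alpha\mp1$. These are the shifted Marchenko–Pastur edges.

## VI. Discussion

With niche-overlap couplings, the number of links does not determine the onset of divergence. On undirected networks satisfying (A1) and (A2), the onset is given by Eq. (5). At a given regular degree, isolated modules are the most stable arrangement and complete bipartite networks the least.

The results concern boundedness. We have not shown that the fixed point above $u^*$ is unique, or that every initial condition diverges below $u^*$. The interpretation of $-1/y$ as a susceptibility rests on the comparison with Ref. [8]. The exponent $20$ in (A2) comes from a crude count of walks and has not been optimised.

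Directed networks remain open. The equation for $M$ in Proposition 1 involves only the symmetric part of $a$. Theorem 1 applied to $(c_{ij}+c_{ji})/2$ therefore gives a sufficient condition for bounded abundances, but we do not expect it to be sharp.

## Appendix A: Upper bound on the largest eigenvalue

In the appendices $C$ denotes constants depending only on $\alpha$, $L$ and $\epsilon$. The following lemma is proved in Appendix B.

**Lemma 2.** *Assume (A2), and fix $K\ge1$ and $0<\rho<1$. Let $T$ be a deterministic symmetric matrix of size at most $N$ with zero diagonal. Suppose that, for some $h_i\in[1/K,1]$,*

$$|T_{ij}|\le K/P,\qquad\sum_j|T_{ij}|\le K,\qquad P\sum_jT_{ij}^2h_j\le\rho h_i .$$

*Let $\mathcal T$ be the block matrix whose $(\mu,\mu')$ block is $T_\mu=D_\mu TD_\mu$ for $\mu\ne\mu'$, and zero for $\mu=\mu'$. Then w.h.p., uniformly in $T$, the spectral radius of $\mathcal T$ is less than one.*

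We show that w.h.p. $\lambda_{\max}(a)\le\Lambda_1(B)+3\epsilon$. The argument uses only that $B$ satisfies (A1) and has size at most $N$.

### 1. A stable self-consistent solution

Put $u=\Lambda_1(B)+2\epsilon$. Choose an admissible $Y^0$ with $y_i^0+\Sigma_i(Y^0)\le u-\epsilon$ for all $i$. Started at $Y^0$, the iteration $y_i\mapsto u-\Sigma_i(Y)$ is increasing and bounded by $u$. Its limit $Y$ satisfies

$$y_i+\Sigma_i(Y)=u,\qquad y_i^0+\epsilon\le y_i\le u .$$

Let $\tilde B=Y^{-1/2}BY^{-1/2}$. Since $Y+B\succeq\epsilon$, its spectrum lies in a fixed compact interval $J\subset(-1,\infty)$. Its entries are at most $C/d$ in modulus, and its absolute row sums are at most $C$. Define

$$F=\tilde B(1+\tilde B)^{-1}=\tilde B-\tilde B^2(1+\tilde B)^{-1}.$$

Eq. (4) gives

$$\Sigma_i(Y)=-Py_iF_{ii},\qquad \partial\Sigma_i/\partial y_j=-PF_{ij}^2\,y_i/y_j .$$

Put $h_i=(y_i-y_i^0)/y_i\in[\epsilon/u,1]$. Convexity of $\Sigma_i$ yields

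$$P\sum_jF_{ij}^2h_j\le\frac{\Sigma_i(Y^0)-\Sigma_i(Y)}{y_i}\le h_i-\frac\epsilon{y_i}\le\Big(1-\frac\epsilon u\Big)h_i. \tag{14}$$

### 2. Polynomial approximation

Fix a small $\delta>0$ and a polynomial $q$ with $\delta\le q(\theta)-(1+\theta)^{-1}\le2\delta$ on $J$. The constants $C$ below do not depend on $\delta$. The matrix $F_\delta=\tilde B-\tilde B^2q(\tilde B)$ satisfies

$$\delta\tilde B^2\preceq F-F_\delta\preceq2\delta\tilde B^2,$$

and the rows of $F-F_\delta$ have Euclidean norm at most $C\delta/\sqrt d$.

Let $T=F_\delta+\Delta$ be $F_\delta$ with its diagonal removed. Then

$$0\le P\Delta_{ii}\le\Sigma_i(Y)/y_i+C\delta. \tag{15}$$

For small $\delta$, Eq. (14) and the triangle inequality give the third hypothesis of Lemma 2 with a fixed $\rho<1$. The first two hold with $K$ depending on $\delta$, because $F_\delta$ is a fixed polynomial in $\tilde B$ without constant term.

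Put $\Theta=\Delta+\delta/P$, so that $\|\Theta\|\le C/d$. The resolvent expansion gives

$$1-(1+\tilde B+\Theta)^{-1}=F+(1-F)\Theta(1-F)+O(d^{-2}).$$

We have $F\Theta+\Theta F\preceq d^{-1/2}\Theta+d^{1/2}F\Theta F$ and $0\preceq F\Theta F\preceq C\tilde B^2/d$. For large $d$ it follows that

$$1-(1+\tilde B+\Theta)^{-1}\succeq F+\Theta-Cd^{-3/2}-Cd^{-1/2}\tilde B^2\succeq F-\delta\tilde B^2+\Delta\succeq T .$$

Hence $1-T\succ0$, and inverting gives

$$T(1-T)^{-1}\preceq\tilde B+\Theta. \tag{16}$$

### 3. Positivity

For $s\in[0,1]$ consider the symmetric matrix

$$Z(s)=1+\sum_\mu sT_\mu(1-sT_\mu)^{-1}.$$

Suppose $Z(s)v=0$ with $v\ne0$, and put $w_\mu=sT_\mu(1-sT_\mu)^{-1}v$. Then $v=-\sum_\mu w_\mu$, and

$$w_\mu=sT_\mu(v+w_\mu)=-sT_\mu\sum_{\mu'\ne\mu}w_{\mu'} .$$

Thus $-1/s$ is an eigenvalue of $\mathcal T$. By Lemma 2, w.h.p. this happens for no $s\in(0,1]$. Since $Z(0)=1$, continuity gives $Z(1)\succ0$. Eqs. (15) and (16) now imply

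$$0\prec Y^{1/2}Z(1)Y^{1/2}\preceq Y+PY\Theta-a\preceq u+C\delta-a .$$

Choosing $\delta$ with $C\delta\le\epsilon$ completes the proof.

## Appendix B: Proof of Lemma 2

Expand the Frobenius norm and average over the traits. This gives

$$\mathbb E\|\mathcal T^\ell\|_{\rm F}^2\le P\sum\prod_{t=1}^{2\ell}|T_{i_{t-1}i_t}|. \tag{17}$$

The sum runs over closed walks $i_0,\mu_1,i_1,\dots,\mu_{2\ell},i_{2\ell}=i_0$ on the complete bipartite graph of species and traits. Each edge is used an even number of times. No step is immediately reversed, except possibly at $i_0$ and $i_\ell$.

Suppose the graph traced by a walk has $n$ species, $m$ traits and $e\le2\ell$ edges. Let $\gamma=e-n-m+1\ge0$ be its number of independent cycles, and put

$$k=\gamma+(2\ell-e)=2\ell+1-n-m .$$

Only $i_0$ and $i_\ell$ can have degree one, and $\sum_v(\deg v-2)=2\gamma-2$. The vertices of degree at least three therefore have total degree at most $6\gamma$.

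### 1. Number of shapes

A *shape* is a walk up to relabelling of species and traits. Call a vertex *special* if it is $i_0$, is $i_\ell$, or has degree at least three. Special vertices have total degree at most $6\gamma+4$.

Each edge is used at least twice, and there are $4\ell-2e$ further uses in total. The number of departures from a vertex is half the total use of its edges. The walk thus leaves special vertices at most $6\gamma+4+(4\ell-2e)\le6k+4$ times.

Cut the walk at these times. The interior vertices of each segment are distinct and have degree two. Two segments that share an interior vertex coincide up to direction. The shape is therefore determined by recording, for each segment:

- its length;
- the time of the first visit to its end point;
- whether it is new, or else which earlier segment it retraces and in which direction.

There are at most $(8\ell)^3$ choices per segment. Hence there are at most $(8\ell)^{18k+13}$ shapes with a given $k$.

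### 2. Weight of a shape

A trait of degree two, with neighbours $i$ and $j$, is crossed at least twice and supplies a factor $T_{ij}^2$. Regard it as a link between $i$ and $j$. Choose a maximal forest of such links, with $f$ links. At most $\gamma$ traits of degree two are left out, so $e\le2f+2\gamma+6\gamma$. It follows that

$$2\ell-2f\le8k .$$

Extend the forest to a spanning tree of the $n$ species, using $n-1-f$ further pairs $(i_{t-1},i_t)$, and root it at $i_0$. Bound each of the $2\ell-f-n+1$ unused factors in Eq. (17) by $K/P$.

For each tree edge from a parent $i$ to a child $j$, insert the factor $h_j/h_i$. Then sum over the species labels from the leaves inwards. Each forest link contributes at most $\rho/P$, each other tree edge at most $K^2$, and the root at most $N$.

Since $1/K\le h_i\le1$, the inserted factors cost at most $K$ for each non-root leaf. Every such leaf other than $i_\ell$ is adjacent to a trait outside the forest. There are therefore at most $1+e-2f\le1+8k$ of them.

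The trait labels contribute at most $P^m$. The total weight of the shape is at most

$$NP^m\Big(\frac\rho P\Big)^fK^{2(n-1-f)}\Big(\frac KP\Big)^{2\ell-f-n+1}K^{1+8k}\le NK\rho^\ell\Big(\frac{K^{24}}{\rho^4P}\Big)^k .$$

### 3. Conclusion

Summing over shapes,

$$\mathbb E\|\mathcal T^\ell\|_{\rm F}^2\le KNP(8\ell)^{13}\rho^\ell\sum_{k\ge0}\Big[\frac{(8\ell)^{18}K^{24}}{\rho^4P}\Big]^k .$$

Take $\ell=\lceil4\log N/\log(1/\rho)\rceil$. By (A2) the right-hand side tends to zero. A spectral radius of at least one would force $\|\mathcal T^\ell\|_{\rm F}\ge1$, so Markov's inequality proves the lemma. ∎

## Appendix C: Sampling half of the species

Let $S$ be uniformly random, with indicators $\sigma_j$ and $\sigma=\mathrm{diag}(\sigma_j)$. Fix $\epsilon\in(0,1)$. Adding $\epsilon$ to a near-minimiser in Eq. (5) gives an admissible $Y$ with

$$\epsilon\le y_i\le C_0,\qquad y_i/2+\Sigma_i(Y)\le\Lambda_{1/2}(B)+\epsilon .$$

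Here $C_0$ does not depend on $\epsilon$. We test $\Lambda_1(B_S)$ with $Y'=(\frac12+\epsilon)Y_S$.

Fix $i$, and put $\tilde B=Y^{-1/2}BY^{-1/2}$ and $\tilde b=Y^{-1/2}b_i$. The $N\times(N+1)$ matrix $V=[\tilde B,\ \sqrt d\,\tilde b]$ has $\|V\|\le C$, and its rows $r_j$ satisfy $|r_j|^2\le C/d$.

For fixed symmetric $n\times n$ matrices $A_j$ and independent unbiased signs, Ref. [22] gives

$$\Pr\Big[\Big\|\sum_j\pm A_j\Big\|\ge t\Big]\le2n\exp\Big(-\frac{t^2}{2\|\sum_jA_j^2\|}\Big).$$

Apply this with $A_j=r_jr_j^T$, for which $\|\sum_jA_j^2\|\le C/d$. With $\eta=d^{-1/8}$, w.h.p. and for all $i$ simultaneously,

$$\|V^T(2\sigma-1)V\|\le\eta^3 .$$

Let $\Pi$ project onto the left singular vectors of $V$ with singular value at least $\eta$. Then $\|\Pi(2\sigma-1)\Pi\|\le\eta$, so $\|\Pi\sigma\|^2\le(1+\eta)/2$. For $v$ supported on $S$ and $z=\Pi v$, we obtain

$$|z|^2\le\tfrac{1+\eta}2|v|^2,\qquad|\tilde B(v-z)|\le\eta|v|,\qquad|\tilde b^T(v-z)|\le\eta|v|/\sqrt d .$$

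For large $d$, therefore,

$$v^T\big(\tfrac12+\epsilon+\tilde B\big)v\ge z^T(1+\tilde B)z+\tfrac\epsilon2|v|^2 .$$

This shows that $Y'$ is admissible for $B_S$. It also gives

$$2\tilde b^Tv-v^T\big(\tfrac12+\epsilon+\tilde B\big)v\le2\tilde b^Tz-z^T(1+\tilde B)z+\frac{2\eta^2}{\epsilon d}.$$

By Eq. (4), the value of $\Sigma_i$ for $(B_S,Y')$ is at most $\Sigma_i(Y)+2\alpha\eta^2/\epsilon$. Hence w.h.p.

$$\Lambda_1(B_S)\le\Lambda_{1/2}(B)+(1+C_0)\epsilon+o(1).$$

Since $\epsilon$ is arbitrary, this is the required estimate.

## Appendix D: Lower bounds

We treat both cases together. For $\phi=\frac12$ let $U=u^*$ and let $S$ be uniformly random. For $\phi=1$ let $U=\lambda_{\max}(a)$ and let $S$ contain all species. We write $\sigma_j$ for the indicators of $S$. A prime means that trait $P$ has been deleted, and $D=D_P$.

### 1. Concentration

Let $\Xi_i$ be the matrix of traits of the neighbours of $i$. For an $n\times P$ matrix of independent signs, the norm exceeds $C(\sqrt n+\sqrt P+t)$ with probability at most $2e^{-t^2}$ [23]. Hence $\mathbb E\max_i\|\Xi_i\|^2\le Cd$. For every vector $x$,

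$$\sum_\mu\Big(\sum_jB_{ij}\xi_j^\mu x_j\Big)^2\le\frac{\|\Xi_i\|^2|x|^2}{d^2}. \tag{18}$$

If $x$ is an optimiser for $U$, flipping $\xi_i^\mu$ lowers $U$ by at most $4|x_i\sum_jB_{ij}\xi_j^\mu x_j|$. The Efron–Stein inequality bounds the variance by the expected sum of the squared decreases. By Eq. (18), $\mathrm{Var}\,U\le C/d$, and likewise $\mathrm{Var}\,U'\le C/d$.

The upper bounds already proved then give $\mathbb EU\le C$. Also $\mathbb EU'\le\mathbb EU$, because $U$ is convex in $a$ and $\mathbb E[DBD]=0$.

Put $u=\mathbb EU+2\epsilon$, $A=u-a$ and $A'=u-a'$, so that $A=A'+DBD$. The event

$$\mathcal E=\{A_S\succeq\epsilon,\ A'_S\succeq\epsilon\}$$

holds w.h.p. For $\phi=\frac12$ this uses the first inequality in Eq. (6). On $\mathcal E$ let $G=A_S^{-1}$, and define

$$y_j=\phi^{-2}\,\mathbb E\big[\sigma_j1_{\mathcal E}/G_{jj}\big].$$

The inverse of a positive definite matrix with diagonal entries $u$ has diagonal entries at least $1/u$. Thus $0\le y_j\le C$. We show that a small shift of $Y=\mathrm{diag}(y_j)$ is a good trial point in Eq. (5). All errors below are uniform in $i$, $j$ and $z$.

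### 2. Removing a species

Fix $i$, and write $b=b_i$ and $R=S\setminus\{i\}$. Let $H=A_R^{-1}$, padded with zeros, if $A_R\succeq\epsilon$, and let $H=0$ otherwise. Define $H'$ from $A'_R$ in the same way.

Both matrices have norm at most $1/\epsilon$, and both are true inverses on $\mathcal E$. They are independent of $\sigma_i$ and of the traits of $i$. In addition, $H'$ is independent of $D$.

On $\mathcal E\cap\{i\in S\}$ the Schur complement formula reads

$$1/G_{ii}=u-g^THg,\qquad g=\sum_\mu\xi_i^\mu D_\mu b .$$

Since $\mathbb E|g|^4\le3P^2|b|^4\le C$, the complement of $\mathcal E$ contributes $o(1)$ to the mean of the right-hand side. Averaging over the traits of $i$, and using the symmetry between traits,

$$\phi y_i=u-P\,\mathbb E[b^TDHDb]+o(1). \tag{19}$$

### 3. Removing a trait

Let $z$ be deterministic with $z_i=0$. Put $w_j=z_j/(\phi H'_{jj})$ where $H'_{jj}\ne0$, and $w_j=0$ elsewhere. Then $|w|\le C|z|$. Let $v=DH'Dw$.

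On $\mathcal E$ the matrix $DHD$ is the inverse of $(DA'D+B)_R$. The variational principle used in Eq. (4) then gives

$$b^TDHDb\ge\Psi:=2b^Tv-w^Tv-v^TBv .$$

The left-hand side is always non-negative, and $|\Psi|\le C(d^{-1}+|z|^2)$. Therefore

$$\mathbb E[b^TDHDb]\ge\mathbb E\Psi-o(1)\,(d^{-1}+|z|^2). \tag{20}$$

Put $\zeta_j=H'_{jj}w_j$. Since $B$ has zero diagonal, the average over $D$ is

$$\mathbb E_D\Psi=2b^T\zeta-w^T\zeta-\zeta^TB\zeta-\sum_{j,l}B_{jl}(H'_{jl})^2w_jw_l .$$

The last sum has modulus at most $|w|^2/(\epsilon^2d)$. On $\mathcal E$ we have $\zeta_j=\sigma_jz_j/\phi$. Hence, up to an error $o(1)(d^{-1}+|z|^2)$,

$$\mathbb E\Psi=2b^Tz-z^TBz-\sum_{j\ne i}z_j^2\,\phi^{-2}\,\mathbb E\big[\sigma_j1_{\mathcal E}/H'_{jj}\big]. \tag{21}$$

It remains to replace $H'_{jj}$ by $G_{jj}$. Let $\psi=H'e_j$. On $\mathcal E\cap\{j\in R\}$,

$$A_S\psi=e_j+r,\qquad r=(DBD\psi)_S+\sigma_i(A'\psi)_i\,e_i .$$

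Averaging over $D$ gives $\mathbb E|BD\psi|^2\le L/(\epsilon^2d)$. Averaging over the traits of $i$ and using Eq. (18) gives $\mathbb E(A'\psi)_i^2\le C/d$. So $\mathbb E|r|^2\le C/d$.

On the same event $H'_{jj}-G_{jj}=e_j^TGr$, and so

$$|1/H'_{jj}-1/G_{jj}|\le u^2|r|/\epsilon .$$

The coefficient of $z_j^2$ in the sum in Eq. (21) is therefore $y_j+o(1)$.

### 4. Conclusion

By Eqs. (19)–(21), there is a positive $\delta=o(1)$ such that

$$u\ge\phi y_i+P\big[2b_i^Tz-z^T(Y+\delta+B)z\big]-\delta \tag{22}$$

for all $i$ and all $z$ with $z_i=0$.

For general $z$, setting $z_i$ to zero leaves $b_i^Tz$ unchanged and raises the quadratic form by at most $2|b_i||z|^2$. After adding $2\sqrt{L/d}$ to $\delta$, Eq. (22) thus holds for all $z$.

Its right-hand side is bounded above in $z$, so $Y+\delta+B\succeq0$. Hence $Y+2\delta$ is admissible, and Eqs. (4) and (22) give

$$\Lambda_\phi(B)\le u+3\delta=\mathbb EU+2\epsilon+o(1).$$

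Since $\epsilon$ is arbitrary and $\mathrm{Var}\,U\to0$, both lower bounds in Theorem 1 follow. ∎
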